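# A Short Proof of Efficient Planning with Core States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shariff and Szepesvári showed that near-optimal actions in a discounted Markov decision process can be computed at a cost independent of the number of states. Their result needs a simulator, features that approximate the optimal value function, and a few "core" states whose features contain all others in their convex hull. We give a short, self-contained proof with smaller constants. It compares the iterates of their algorithm with one explicit point, built from a Markov chain that acts optimally and jumps to a core state after each transition. It uses no linear programming duality, no error bound for approximate linear programs, and no convergence theorem for saddle-point methods.

## 1 Introduction

An online planner for a Markov decision process (MDP) receives a state, queries a simulator, and returns an action. Without further structure, its cost can be made independent of the number of states, but is then exponential in the horizon [10]. Shariff and Szepesvári [16] obtained a polynomial cost from two conditions on a feature map: the optimal value function is nearly linear in the features, and every feature vector is a convex combination of those of $m$ known core states. Their planner, CoreStoMP, applies Stochastic Mirror-Prox to a small linear program, CoreLP.

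To our knowledge, theirs is the only proof of this result in the literature. It relates CoreLP by duality to a family of relaxed approximate linear programs, whose error it controls by a theorem of Lakshminarayanan et al. [11]. It then uses a theorem of de Farias and Van Roy [6] to restrict the weights to a bounded set, and one of Juditsky et al. [8] to bound the duality gap. Seven auxiliary statements connect these steps.

**Our Contributions.** We replace this argument, including the three imported theorems, by two elementary lemmas. The main observation is that the analysis does not need an optimal solution of CoreLP. Any *feasible* point supported on *optimal actions of the original MDP* will do, and such a point can be written down as a geometric series. Comparing the iterates with it bounds the loss of the planner directly. Since the point is not random, the sampling noise has mean zero, and what remains is a telescoping sum.

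We keep the assumptions, step size and query count of [16, Theorem 3]. The coefficient of the approximation error falls from $32$ to $8\gamma$, and the optimization error is halved. The same point also gives the best possible constants for CoreLP. The printed pseudocode in [16] omits two scaling factors that its analysis requires; Section 4 explains the correction.

**Paper Organization.** Sections 1.1, 1.2 and 2 fix the setting. Sections 3 and 4 state the results, numbered as in [16]. Section 5 credits earlier work and Section 6 concludes. Appendix A contains the proofs, and Appendix B gives two examples that the proofs do not use.

**Notation.** Functions on a finite set are identified with column vectors, and inequalities between vectors are componentwise. We write $\mathbf 1$ for the all-ones vector and $e_i$ for a standard basis vector. Logarithms are natural, and $0\log 0=0$.

### 1.1 Background

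The MDP has a finite state set $\mathcal S$, a set $\mathcal A$ of $A$ actions, expected rewards $r_{sa}$, next-state distributions $P_{sa}$ (row vectors), and a discount factor $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$, so that $H=1+\gamma H$. The value function of a stationary policy $\pi$ is $v_\pi$. The optimal value functions satisfy the Bellman equations [15]
$$
q^*(s,a)=r_{sa}+\gamma P_{sa}v^*,\qquad v^*(s)=\max_a q^*(s,a).
$$
The only other result we quote is Pinsker's inequality [5]: for probability vectors $p$ and $p'$,
$$
\sum_k p_k\log(p_k/p'_k)\ge\tfrac12\|p-p'\|_1^2 .
$$

### 1.2 Linear Programming

Let $s_0$ be the planning state and $s_1,\dots,s_m$ the core states. The index $0$ is kept separate even if $s_0$ is also a core state. Take weights $\lambda=(\lambda_{ia})$ indexed by $0\le i\le m$ and $a\in\mathcal A$, and let $v\in\mathbb R^{\mathcal S}$. The Lagrangian of the usual linear program for $v^*(s_0)$, with constraints kept only at these states, is
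$$
L(\lambda,v)=v(s_0)+\sum_{i,a}\lambda_{ia}\bigl(r_{s_ia}+\gamma P_{s_ia}v-v(s_i)\bigr).
$$
The weights will lie in one of the sets
$$
\Lambda=\Bigl\{\lambda\ge0:\sum_a\lambda_{0a}=1\Bigr\},\qquad
\Lambda_\gamma=\{\lambda\in\Lambda:\|\lambda\|_1=H\}.
$$
An element of $\Lambda_\gamma$ thus has mass $1$ on the block $i=0$ and mass $\gamma H$ on the block $i\ge1$.

## 2 Problem Definition

Each state has a feature vector $\varphi_s\in\mathbb R^d$. These vectors are the rows of $\Phi$, and those of the core states are the rows of $\Phi_*$. The approximation error is
$$
\varepsilon_{\rm approx}=\min_{\theta\in\mathbb R^d}\|v^*-\Phi\theta\|_\infty ,
$$
and $\theta_{\rm best}$ denotes a minimizer. The assumptions are those of [16].

**Assumptions.**

1. *Features.* The planner can evaluate $\varphi_s$ at any state, and $\mathbf 1$ lies in the column span of $\Phi$.
2. *Core States.* The planner knows $s_1,\dots,s_m$, and $\Phi=Z\Phi_*$ for some non-negative matrix $Z$, which it need not know.
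3. *Simulator.* A query at $(s,a)$ returns a fresh sample $(\hat r,s')$ with $s'\sim P_{sa}$, $\mathbb E[\hat r]=r_{sa}$ and $|\hat r|\le1$.

Applying $\Phi=Z\Phi_*$ to a $\theta$ with $\Phi\theta=\mathbf 1$ gives $Z\mathbf 1=\mathbf 1$. So the rows of $Z$ are probability vectors, and
$$
\|\Phi\theta\|_\infty\le\|\Phi_*\theta\|_\infty\le\|\Phi_*\theta\|_2\qquad\text{for all }\theta. \tag{1}
$$

We set aside three degenerate cases. A linear dependence among the columns of $\Phi_*$ also holds in $\Phi$, so we delete redundant features and assume that $\Phi_*$ has rank $d$. We take $A\ge2$, since otherwise there is no decision to make. If $\gamma=0$, the block $i\ge1$ of $\Lambda_\gamma$ is zero and its coordinates are omitted.

Calling a planner with fresh randomness at each visited state defines a stationary policy $\pi$. The aim is a small *value loss* $\|v^*-v_\pi\|_\infty$.

## 3 CoreLP — One Feasible Point Suffices

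The value loss is controlled by the quality of single actions, by a standard form of the performance difference lemma [9].

**Proposition 1.** *For a policy $\pi$, let $\Delta_\pi(s)=v^*(s)-\sum_a\pi(a|s)q^*(s,a)$. Then $\|v^*-v_\pi\|_\infty\le H\|\Delta_\pi\|_\infty$.*

This follows by taking norms in $v^*-v_\pi=\Delta_\pi+\gamma P_\pi(v^*-v_\pi)$, where $P_\pi$ is the transition matrix of $\pi$.

A point $\lambda\in\Lambda$ proposes action $a$ at $s_0$ with probability $\lambda_{0a}$. We measure it by its weighted action gap
$$
R(\lambda):=\sum_{i,a}\lambda_{ia}\bigl(v^*(s_i)-q^*(s_i,a)\bigr)
\;\ge\; v^*(s_0)-\sum_a\lambda_{0a}\,q^*(s_0,a)\;\ge\;0. \tag{2}
$$
The inequalities hold because every summand of $R$ is non-negative.

Write $f(\lambda,\theta)=L(\lambda,\Phi\theta)$. The linear program of [16] is
$$
V^\dagger=\max\Bigl\{\sum_{i,a}\lambda_{ia}r_{s_ia}\;:\;\lambda\in\Lambda,\ \ 
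\varphi_{s_0}^\top+\sum_{i,a}\lambda_{ia}\bigl(\gamma P_{s_ia}\Phi-\varphi_{s_i}^\top\bigr)=0\Bigr\}. \tag{CoreLP}
$$
Its equality constraint says exactly that $f(\lambda,\theta)$ does not depend on $\theta$. In that case $f(\lambda,\theta)$ equals the objective.

**Theorem 2 (CoreLP).** *Under Assumptions 1 and 2, CoreLP has a maximizer, and every maximizer $\lambda^\dagger$ satisfies*
$$
|V^\dagger-v^*(s_0)|\le\frac{2\gamma\varepsilon_{\rm approx}}{1-\gamma},\qquad
v^*(s_0)-\sum_a\lambda^\dagger_{0a}\,q^*(s_0,a)\le\frac{4\gamma\varepsilon_{\rm approx}}{1-\gamma}.
$$

The constants in [16] are $10$ and $20$. Example 7 shows that $2$ and $4$ cannot be improved.

The point behind this theorem and the next comes from the following Markov chain. Start at $s_0$, take an optimal action, observe the next state $s'$, jump to the core state $s_j$ with probability $Z_{s'j}$, and repeat. Let $\lambda^*$ count the expected discounted state-action visits. A jump preserves the expected feature vector, so $\lambda^*$ is feasible. Only optimal actions are taken, so $R(\lambda^*)=0$.

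## 4 CoreStoMP — Comparison with a Single Point

Define
$$
\ell=\log A+\gamma\log m,\qquad B=\tfrac98H\sqrt m,\qquad
C=2BH\sqrt{1+2\ell}=\tfrac94H^2\sqrt{m(1+2\ell)} .
$$
The algorithm moves in $X=\Lambda_\gamma\times\{\theta:\|\Phi_*\theta\|_2\le B\}$. A *gradient sample* at $(\lambda,\theta)\in X$ is a vector $g=(-\rho,\xi)$ obtained from $(1+m)A+1$ queries:

- For each $(i,a)$, query $(s_i,a)$ and set $\rho_{ia}=\hat r+(\gamma\varphi_{s'}-\varphi_{s_i})^\top\theta$.
- Draw $(i,a)\sim\lambda/H$, query $(s_i,a)$, and set $\xi=\varphi_{s_0}+H(\gamma\varphi_{s'}-\varphi_{s_i})$.

By construction,
$$
\mathbb E[g]=\bigl(-\nabla_\lambda f(\lambda,\theta),\ \nabla_\theta f(\lambda,\theta)\bigr). \tag{3}
$$

The geometry is given by the function $\omega$ and its Bregman divergence $D$:
$$
\omega(\lambda,\theta)=\frac1{2\ell H}\sum_{i,a}\lambda_{ia}\log\lambda_{ia}+\frac{\|\Phi_*\theta\|_2^2}{2B^2},
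\qquad
D(u,z)=\omega(u)-\omega(z)-\langle\nabla\omega(z),u-z\rangle .
$$
For a step size $\eta>0$, let $\operatorname{Prox}(z,g)$ be the minimizer of $\eta\langle g,u\rangle+D(u,z)$ over $u\in X$. The minimization splits into an exponential-weights update and a projection onto a ball, as written out below.

> **Algorithm 1 (CoreStoMP).**
>
> Start from $z_0$ with $\theta=0$, $\lambda_{0a}=1/A$, and $\lambda_{ia}=\gamma H/(mA)$ for $i\ge1$. For $\tau=1,\dots,T$:
>
> 1. Draw a gradient sample $g'_\tau$ at $z_{\tau-1}$ and set $w_\tau=\operatorname{Prox}(z_{\tau-1},g'_\tau)$.
> 2. Draw a gradient sample $g_\tau$ at $w_\tau$ and set $z_\tau=\operatorname{Prox}(z_{\tau-1},g_\tau)$.
>
> Return the $\lambda$-component $\hat\lambda$ of $\frac1T\sum_{\tau=1}^Tz_\tau$.
>
> To compute $\operatorname{Prox}((\lambda,\theta),(-\rho,\xi))$:
>
> - Multiply each $\lambda_{ia}$ by $\exp(2\ell H\eta\,\rho_{ia})$, then rescale the two blocks to masses $1$ and $\gamma H$.
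> - Put $\tilde\theta=\theta-\eta B^2(\Phi_*^\top\Phi_*)^{-1}\xi$ and replace $\theta$ by $\tilde\theta/\max\{1,\|\Phi_*\tilde\theta\|_2/B\}$.

This is the algorithm that the proof in [16] analyzes. Up to an additive constant on $X$, $\omega$ is the distance-generating function of [16, Appendix A.4.4], with the norm $\|\Phi_*\theta\|_2$ chosen in [16, Section 4].

The pseudocode printed in [16] omits the factors $2\ell H$ and $B^2(\Phi_*^\top\Phi_*)^{-1}$ that $\omega$ produces, and has $\theta$ for $\tilde\theta$ inside the maximum. A correction is necessary, because the listing taken literally violates the bound claimed for it (Example 8). The listing also averages the $z_\tau$, whereas Stochastic Mirror-Prox [8] averages the $w_\tau$. We cover both choices.

**Theorem 3 (CoreStoMP).** *Let Assumptions 1–3 hold. Run Algorithm 1 for $T$ iterations with $\eta=C^{-1}\sqrt{2/(7T)}$, using $2T(1+(1+m)A)$ simulator queries, and choose action $a$ with probability $\hat\lambda_{0a}$. Then*
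$$
v^*(s_0)-\mathbb E[q^*(s_0,a)]\le
\frac{8\gamma\varepsilon_{\rm approx}}{1-\gamma}
+\frac{21}{4(1-\gamma)^2}\sqrt{\frac{3m(1+2\log A+2\gamma\log m)}{T}} .
$$
*The same holds if the algorithm averages the $w_\tau$ instead of the $z_\tau$.*

Theorem 3 of [16] has $32$ in place of $8\gamma$ and $21/2$ in place of $21/4$.

**Corollary 4.** *Under Assumptions 1–3, for each $\varepsilon>0$ there is a planner that uses $O(m^2A(1+\log A+\gamma\log m)/\varepsilon^2)$ queries and $\mathrm{poly}(d,A,m,1/\varepsilon)$ arithmetic operations per call, and whose value loss is at most*
$$
\frac{8\gamma\varepsilon_{\rm approx}}{(1-\gamma)^2}+\frac{10\varepsilon}{(1-\gamma)^3}.
$$

## 5 Related Work

The setting, the linear program, the algorithm and the form of all the guarantees are due to Shariff and Szepesvári [16]. The norm, gradient and radius calculations in Appendix A.4 follow theirs.

**Planning with Feature Representations.** Returning to a representative state after each transition is a classical device in state aggregation; see Singh et al. [17], Gordon [7], and Tsitsiklis and Van Roy [18]. Li and Bertsekas [12] give a recent error bound for the optimal value of the aggregated problem. We use the same dynamics, but run the optimal actions of the original MDP in them and never solve the aggregated problem. Zanette et al. [21] use related anchor points in value iteration. Weisz et al. [20] bound the query complexity of planning without a core set, but not its computational cost.

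**Approximate Linear Programming.** The error of order $\varepsilon_{\rm approx}/(1-\gamma)$ goes back to de Farias and Van Roy [6]. Lakshminarayanan et al. [11] showed that it persists when constraints are kept only at states whose features cover the others. Here Lemma 5 replaces both results.

**Primal-Dual Methods.** For tabular MDPs, Chen and Wang [3] and Wang [19] bound a weighted action gap like (2) by tracking the distance to a fixed optimal solution. We follow this pattern. What is added is a point that can play the role of that solution when only $v^*$ is approximated by the features.

Cheng et al. [4] also derive policy guarantees from a choice of comparator. Closest to our construction, Neu and Okolo [14] apply the interpolation matrix once to the optimal occupancy measure, under additional assumptions on the value functions and Bellman operators of policies. Interpolating after every transition instead gives exact feasibility in CoreLP under Assumptions 1 and 2 alone.

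The proximal inequality in Lemma 6 and the telescoping argument are standard in mirror descent [1, 2, 13].

## 6 Conclusions

Core states contribute two facts to the analysis: the norm comparison (1), and the existence of a feasible point with zero action gap. Given these, the guarantee for CoreStoMP is a direct calculation.

The proof uses the first step of each iteration only to know that $w_\tau$ is close to $z_{\tau-1}$. Setting $w_\tau=z_{\tau-1}$ therefore shows that plain stochastic mirror descent satisfies the same bound with half as many queries. We do not address whether a small core set is necessary for efficient planning.

# Appendix

## Index of Notation

| Symbol | Meaning | Section |
|---|---|---|
| $H$ | horizon $1/(1-\gamma)$ | 1.1 |
| $L,\ \Lambda,\ \Lambda_\gamma$ | Lagrangian and sets of weights | 1.2 |
| $Z,\ \theta_{\rm best}$ | interpolation matrix and best fit to $v^*$ | 2 |
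| $R,\ f$ | weighted action gap and $L(\lambda,\Phi\theta)$ | 3 |
| $\ell,\ B,\ C,\ X,\ D$ | constants, domain and divergence of Algorithm 1 | 4 |

## A Proofs

### A.1 A Feasible Point with Zero Action Gap

**Lemma 5.** *Let Assumptions 1 and 2 hold.*

*(a) For all $\lambda\in\Lambda_\gamma$ and $\theta\in\mathbb R^d$,*
$$
|f(\lambda,\theta)-v^*(s_0)+R(\lambda)|\le2\gamma H\,\|\Phi\theta-v^*\|_\infty .
$$

*(b) There is a $\lambda^*\in\Lambda_\gamma$ such that $R(\lambda^*)=0$ and $f(\lambda^*,\theta)$ does not depend on $\theta$.*

*Proof.* (a) The Bellman equation for $q^*$ gives $L(\lambda,v^*)=v^*(s_0)-R(\lambda)$. Put $\delta=\Phi\theta-v^*$. Since $\sum_a\lambda_{0a}=1$, the leading term of $L$ cancels the terms $-v(s_i)$ with $i=0$, and
$$
f(\lambda,\theta)-L(\lambda,v^*)=\gamma\sum_{i\ge0,\,a}\lambda_{ia}P_{s_ia}\delta-\sum_{i\ge1,\,a}\lambda_{ia}\,\delta(s_i).
$$
Each of the two terms has absolute value at most $\gamma H\|\delta\|_\infty$.

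(b) Choose an optimal action $a_i$ at each $s_i$. Define a stochastic matrix $Q$ on $\{0,\dots,m\}$ by $Q_{i0}=0$ and $Q_{ij}=(P_{s_ia_i}Z)_j$ for $j\ge1$. Set
$$
x^\top=e_0^\top\sum_{t\ge0}(\gamma Q)^t,\qquad
\lambda^*_{ia}=\begin{cases}x_i&\text{if }a=a_i,\\0&\text{otherwise.}\end{cases}
$$
Then $x\ge0$, $x_0=1$ and $\|x\|_1=H$, so $\lambda^*\in\Lambda_\gamma$. The choice of the $a_i$ gives $R(\lambda^*)=0$.

Given $\theta$, let $y_i=\varphi_{s_i}^\top\theta$. From $\Phi=Z\Phi_*$ we get $P_{s_ia_i}\Phi\theta=(Qy)_i$. Since $x^\top(I-\gamma Q)=e_0^\top$,
$$
f(\lambda^*,\theta)-f(\lambda^*,0)=y_0-x^\top(I-\gamma Q)y=0. \qquad\blacksquare
$$

### A.2 Proof of Theorem 2 — The Exact Solution

Let $\lambda$ be feasible. Multiplying the constraint by a $\theta$ with $\Phi\theta=\mathbf 1$ gives $1-(1-\gamma)\|\lambda\|_1=0$, so $\lambda\in\Lambda_\gamma$. The feasible set is therefore compact. It contains $\lambda^*$, so a maximizer $\lambda^\dagger$ exists. With $\kappa=2\gamma H\varepsilon_{\rm approx}$, Lemma 5 gives
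$$
v^*(s_0)-\kappa\le f(\lambda^*,\theta_{\rm best})\le V^\dagger
=f(\lambda^\dagger,\theta_{\rm best})\le v^*(s_0)-R(\lambda^\dagger)+\kappa .
$$
Both claims follow from (2). $\blacksquare$

### A.3 Proof of Theorem 3 — The Stochastic Solution

This proof does not use Theorem 2. Equip pairs $(\lambda,\theta)$ with the norm
$$
\|(\lambda,\theta)\|^2=\frac{\|\lambda\|_1^2}{2\ell H^2}+\frac{\|\Phi_*\theta\|_2^2}{B^2}.
$$
The following routine facts are proved in Appendix A.4.

**Lemma 6.** *Let $g$ be a gradient sample at any point of $X$. Let $z\in X$ have a positive $\lambda$-component, as all iterates do, and let $z^+=\operatorname{Prox}(z,g)$. Then:*

*(a) $|\langle g,h\rangle|\le C\|h\|$ for every vector $h$.*

*(b) $\eta\langle g,z^+-u\rangle\le D(u,z)-D(u,z^+)$ for all $u\in X$, and $\|z^+-z\|\le\eta C$.*

*(c) $0\le D(u,z)$ and $D(u,z_0)\le1$ for all $u\in X$.*

*Proof of Theorem 3.* **The comparison point.** Since $\|v^*\|_\infty\le H$, we have $\|\Phi\theta_{\rm best}\|_\infty\le H+\varepsilon_{\rm approx}$. Hence $\theta^*=\frac{H}{H+\varepsilon_{\rm approx}}\theta_{\rm best}$ satisfies
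$$
\|\Phi_*\theta^*\|_2\le H\sqrt m\le B,\qquad \|\Phi\theta^*-v^*\|_\infty\le2\varepsilon_{\rm approx}.
$$
So $z^*=(\lambda^*,\theta^*)$ is a non-random point of $X$. Define the affine function
$$
G(\lambda,\theta)=f(\lambda^*,\theta)-f(\lambda,\theta^*).
$$
By Lemma 5(b), $G(\lambda,\theta)=f(\lambda^*,\theta^*)-f(\lambda,\theta^*)$. Applying Lemma 5(a) to both terms gives
$$
R(\lambda)\le G(\lambda,\theta)+8\gamma H\varepsilon_{\rm approx}\qquad\text{for all }(\lambda,\theta)\in X. \tag{4}
$$

**The telescoping sum.** Since $f$ is affine in each argument, (3) shows that a gradient sample $g$ at $w=(\lambda,\theta)$ satisfies
$$
\mathbb E\langle g,w-z^*\rangle=\bigl[f(\lambda^*,\theta)-f(\lambda,\theta)\bigr]+\bigl[f(\lambda,\theta)-f(\lambda,\theta^*)\bigr]=G(w).
$$
By Lemma 6(b), both $w_\tau$ and $z_\tau$ are within $\eta C$ of $z_{\tau-1}$, so $\|w_\tau-z_\tau\|\le2\eta C$. Conditioning on $w_\tau$, and then using Lemma 6(a) and (b), we obtain
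$$
\begin{aligned}
\mathbb E\,G(w_\tau)=\mathbb E\langle g_\tau,w_\tau-z^*\rangle
&\le\mathbb E\langle g_\tau,z_\tau-z^*\rangle+2\eta C^2\\
&\le\frac1\eta\,\mathbb E\bigl[D(z^*,z_{\tau-1})-D(z^*,z_\tau)\bigr]+2\eta C^2 .
\end{aligned}
$$
By (3), the gradient of $G$ is the mean of a gradient sample at $z^*$. Lemma 6(a) therefore also gives $G(z_\tau)\le G(w_\tau)+2\eta C^2$.

Let $\hat z$ be the average of either the $z_\tau$ or the $w_\tau$. Averaging over $\tau$ and using Lemma 6(c),
$$
\mathbb E\,G(\hat z)\le\frac1{\eta T}+4\eta C^2=\frac{15\,C}{\sqrt{14T}}
\le\frac{7C}{\sqrt{3T}}=\frac{21H^2}{4}\sqrt{\frac{3m(1+2\ell)}{T}} .
$$
Combining this with (4) and (2) proves the theorem. $\blacksquare$

*Proof of Corollary 4.* If $\varepsilon>1$, any action will do, because the value loss never exceeds $2H$. Otherwise run Algorithm 1 with $T=\lceil m(1+2\ell)/\varepsilon^2\rceil$. Theorem 3 and Proposition 1 give the bound, since $21\sqrt3/4<10$. After polynomial-time preprocessing of $\Phi_*$, each iteration takes $O(mAd+d^2)$ operations. $\blacksquare$

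### A.4 Proof of Lemma 6 — One Proximal Step

(a) Let $g=(-\rho,\xi)$ and $h=(\mu,\vartheta)$. By (1) and $B\ge H$,
$$
\|\rho\|_\infty\le1+(1+\gamma)B\le2B,\qquad
|\xi^\top\vartheta|\le\bigl(1+(1+\gamma)H\bigr)\|\Phi_*\vartheta\|_2=2H\|\Phi_*\vartheta\|_2 .
$$
The Cauchy–Schwarz inequality then gives
$$
|\langle g,h\rangle|\le2B\|\mu\|_1+2H\|\Phi_*\vartheta\|_2\le2BH\sqrt{2\ell+1}\,\|h\|=C\|h\| .
$$

(b) For $u=(\mu,\vartheta)$ and $z=(\lambda,\theta)$ in $X$, Pinsker's inequality applied to $\mu/H$ and $\lambda/H$ gives
$$
D(u,z)=\frac1{2\ell H}\sum_{i,a}\mu_{ia}\log\frac{\mu_{ia}}{\lambda_{ia}}+\frac{\|\Phi_*(\vartheta-\theta)\|_2^2}{2B^2}\ \ge\ \frac12\|u-z\|^2 . \tag{5}
$$
The first-order optimality condition for $z^+$, followed by the definition of $D$, gives
$$
\eta\langle g,z^+-u\rangle\le\langle\nabla\omega(z^+)-\nabla\omega(z),\,u-z^+\rangle=D(u,z)-D(u,z^+)-D(z^+,z).
$$
Dropping the last term proves the first claim. Taking $u=z$ and using (5) and (a) gives
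$$
\|z^+-z\|^2\le\eta\langle g,z-z^+\rangle\le\eta C\|z^+-z\|,
$$
which proves the second.

(c) Non-negativity follows from (5). At $z=z_0$, the quadratic term in (5) is at most $1/2$. Also, $\mu_{ia}/\lambda_{ia}$ is at most $A$ on the block $i=0$ and at most $mA$ on the other block. The sum in (5) is thus at most $\log A+\gamma H\log(mA)=H\ell$, so the entropy term is at most $1/2$ as well. $\blacksquare$

## B Two Examples

**Example 7 (Theorem 2 is sharp).** Take states $s_0,c_+,c_-,n_+,n_-$ and actions $+,-$. The features are the indicators of $\{s_0\}$, $\{c_+,n_+\}$ and $\{c_-,n_-\}$, and the core states are $s_0,c_+,c_-$. Fix a small $\delta>0$ and define the dynamics as follows.

- At $s_0$, action $\pm$ leads to $n_\pm$ with reward $\pm\gamma(1+\gamma)H\delta$.
- At $c_\pm$, both actions lead to $n_\pm$ with reward $\mp(1+\gamma)\delta$.
- The state $n_\pm$ is absorbing, with reward $\pm(1-\gamma)\delta$.

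Then $v^*(n_\pm)=\pm\delta$ and $v^*(c_\pm)=\mp\delta$, so $\varepsilon_{\rm approx}=\delta$. Moreover $q^*(s_0,\pm)=\pm2\gamma H\delta$.

A point $\lambda\in\Lambda$ is feasible exactly when it has mass $\gamma H\lambda_{0\pm}$ at $c_\pm$ and none at the core copy of $s_0$. Every feasible point therefore has objective $0$. Hence $v^*(s_0)-V^\dagger=2\gamma H\delta$, and a maximizer with $\lambda_{0-}=1$ loses $4\gamma H\delta$ at $s_0$.

**Example 8 (The scaling factors are needed).** Consider the updates as printed in [16]. They multiply $\lambda_{ia}$ by $\exp(\eta\rho_{ia})$ before rescaling, and divide $\theta-\eta\xi$ by a number that is at least $1$.

Take three states, all core, with $\Phi=I$, so that $\varepsilon_{\rm approx}=0$. At $s_0$, two actions with reward $0$ lead to absorbing states with rewards $+1$ and $-1$. The worse action loses $2\gamma H$.

Let $H\to\infty$ with $T=\lceil H^{5/2}\rceil$, so that $\eta T=\Theta(H^{-3/4})$. Since $\|\xi\|_\infty\le2H$, all iterates have $\|\theta\|_\infty\le2H\eta T$, and so $\|\rho\|_\infty\le1+4H\eta T$. The log-odds of the two actions at $s_0$ therefore stay within
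$$
2\eta T(1+4H\eta T)=O(H^{-1/2})
$$
of zero. The returned action is asymptotically uniform, and its expected loss is $(1-o(1))H$. The bound of [16, Theorem 3] is $O(H^2/\sqrt T)=O(H^{3/4})$, so it fails for the unscaled updates when $H$ is large.
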